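# When Minimal Peer Prediction Recovers the Aggregate without a Common Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a single question put to Bayesian agents who hold private priors. We give a population for which, in every strict equilibrium of every mechanism, the reports say almost nothing about any one agent's signal beyond the aggregate. We show that the aggregate itself can still be recovered.

Call a situation *unambiguous* if the distribution of the agents' posteriors is consistent with only one fully mixed signal distribution. For an infinite sequence of agents who are sure of unambiguity, we construct a minimal mechanism that knows nothing about their beliefs. It has a strict equilibrium in which it finds the signal distribution in every unambiguous situation. For a class of populations that includes Dirichlet priors with independent, compactly supported parameters, its error after $n$ reports is of order $n^{-1/2}$, as in an honest poll.

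For finitely many agents and two known symmetric states, with signal log-likelihood ratio $L<\pi$, we determine the cost of disagreement. If suitably scaled prior log-odds are Gaussian with variance at most $\sigma^2$, and agents believe so, then certifying the state takes $e^{(L^2+\pi^2)\sigma^2}$ agents, up to powers of $\sigma$. The lower bound holds for all mechanisms, and a minimal mechanism attains it.

## 1 Introduction

A poll, a rating site or a sensing campaign is usually run to learn an aggregate, such as the fraction of customers who were satisfied. Peer prediction pays for such unverifiable answers by comparing them with each other.

For a single task, the standard mechanisms depend on agreement among the agents' priors. The original method must know the common prior (Miller, Resnick, and Zeckhauser 2005). The Bayesian truth serum (Prelec 2004) and Bayesian markets (Baillon 2017) need not know it, but assume that it exists. Small or structured departures can be tolerated (Radanovic and Faltings 2014; Frongillo and Witkowski 2016).

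Mechanisms that allow more general private priors add something to the setting. They collect a report before the signal is observed (Witkowski and Parkes 2012), or they use several items or tasks (Dasgupta and Ghosh 2013; Kong 2020; Baillon and Xu 2021). A related literature infers the state from first- and second-order beliefs (Prelec, Seung, and McCoy 2017; Libgober 2023; Chen, Mueller-Frank, and Pai 2026). It too starts from a common prior, although the last of these papers permits individual errors whose average is small.

The obstacle is simple. An optimist with a bad experience and a pessimist with a good one may hold the same posterior, and then no payment separates them.

Radanovic and Faltings (2018) pursue a weaker goal than truthfulness. They let some agents lie, count the lies with a quantity called the *dishonesty limit*, and ask that the aggregate be accurate. Under a common prior, their mechanism searches for a payment rule that makes everyone truthful, at a cost of $O(\log n)$ lies. Earlier polling mechanisms with the same goal rely on conditions that link the agents' beliefs to a published statistic (Jurca and Faltings 2008; Faltings, Jurca, and Radanovic 2017). We ask whether the goal survives when no truthful rule exists and a constant fraction of the agents lie forever.

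**Contributions.** We assume that agents update by Bayes' rule and that signals are conditionally independent of priors. All results concern strict equilibria.

1. For an infinite sequence of agents who are sure of unambiguity, one minimal mechanism recovers the aggregate in every unambiguous situation. Conversely, situations with the same distribution of posteriors cannot in general be told apart by any mechanism (Theorem 1).
2. For populations that we call regular, the error is of order $n^{-1/2}$ (Theorem 2). Some regular populations force every minimal mechanism to suffer a linear number of lies (Theorem 3).
3. For finitely many agents, in the two-state Gaussian model of the abstract, we find the exact exponent of the number of agents needed to certify the state (Theorem 4).

We know of no earlier single-task mechanism that, with strict incentives, recovers the aggregate from private priors that make individual signals unelicitable, without tying those priors to the truth or to a published statistic.

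Several of our tools have precedents. Eliciting a belief by a choice at a random price is due to Becker, DeGroot, and Marschak (1964). Baillon (2017) settles such bets on the outcome of the poll itself. Blind deconvolution by factoring a transform is known in imaging (Lane and Bates 1987). Gassiat, Le Corff, and Lehéricy (2022) use independent coordinates to identify an unknown noise law. Bordes, Mottelet, and Vandekerkhove (2006) invert two-point location mixtures, assuming a symmetric component. Our starting point is that Bayes' rule turns private priors into a problem of this kind.

Proofs of the lemmas and propositions are in the appendix.

## 2 Formal Setting

Each agent $i$ observes a signal $X_i\in\{0,\dots,m-1\}$, where $m\ge2$. Let $\mathcal P$ be the simplex of signal distributions and $\mathcal P^\circ$ its set of fully mixed points. The *state* $\omega\in\mathcal P^\circ$ is the signal distribution, and it is the aggregate we want.

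A *belief model* has a space of types and a space of worlds. Both are standard Borel, and all maps below are measurable. A world $w$ specifies a state $\omega_w$ and a type distribution $\lambda_w$. In that world, the pairs $(\theta_i,X_i)$ of types and signals are independent draws from $\lambda_w\otimes\omega_w$. Type $\theta$ holds an arbitrary belief $\beta_\theta$ about the world. After signal $x$, her belief is proportional to $\omega_w(x)\beta_\theta(dw)$.

Her *prior* $\mu_\theta$ is the law of $\omega_w$ under $\beta_\theta$, a probability measure on $\mathcal P^\circ$. A *population* is a probability distribution over priors. The population $\Lambda_w$ of world $w$ is the law of $\mu_\theta$ under $\lambda_w$. A model with one type has a common prior. Since $\lambda_w$ may vary with the state, types can also carry side information.

For $a\in\mathbb N^m$, put $|a|=\sum_xa_x$ and $u^a=\prod_xu(x)^{a_x}$. Observations with counts $a$ turn a prior $\mu$ into
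$$T^a\mu(du)\propto u^a\mu(du).$$
We write $T_x$ for the update on one observation of $x$. The distribution of posteriors in a world with state $\omega$ and population $\Lambda$ is
$$\omega*\Lambda:=\text{the law of }T_X\mu,\qquad X\sim\omega\text{ and }\mu\sim\Lambda\text{ independent}.$$

Our negative results hold even in *product models*. There the types are priors, the worlds are pairs $(\omega,\Lambda)$, and $\beta_\mu=\mu\otimes\xi$ for one common distribution $\xi$ over populations.

A *mechanism* draws a seed, independent of the world, types and signals. It shows each agent a part of the seed, called her *offer*. Agents send messages without seeing one another's, and receive bounded payments. The mechanism is *minimal* if every message is a report $Y_i\in\{0,\dots,m-1\}$. A report is dishonest if $Y_i\ne X_i$.

Our general mechanism uses an infinite sequence of agents, as the Bayesian truth serum does. Section 4.4 treats finitely many.

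**Solution concept.** Agents maximize expected payment. A strategy profile is a *strict equilibrium* if, for every agent, type and signal, and for almost every offer, the prescribed message is the unique best response. Without strictness, a constant payment would elicit everything.

## 3 Our Approach

### 3.1 Phase Transition Diagram without a Truthful Phase

Take binary signals and two states. In the *high* state $\omega(1)=p>1/2$, and in the *low* state $\omega(1)=1-p$. Let $L=\ln\frac p{1-p}$, and let $U$ be an agent's prior log-odds of the high state, divided by $2L$. Her posterior probability of that state is $r(U+X)$, where
$$r(q)=\frac1{1+e^{-L(2q-1)}}.$$

Suppose that report 1 buys a bet on the high state at price $r(q)$, and report 0 sells it. The agent then reports 1 exactly when $U+X>q$. She is honest for both signals when $U<q<U+1$. So every agent has a truthful phase of width one, and her prior only sets its position.

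If $G$ is the distribution function of $U$, the fraction of agents who report 0 is
$$F(q)=\omega(0)G(q)+\omega(1)G(q-1).$$
Under a common prior, $G$ is a single step. Then $F$ has the three phases described by Radanovic and Faltings, and the height of the middle one is the aggregate. When priors are widely spread, that phase disappears. But if $U$ has all exponential moments, then
$$\int e^{-tq}\,dF(q)=\big(\omega(0)+\omega(1)e^{-t}\big)\,\mathbb E e^{-tU}.$$
This vanishes at $t=\ln\frac{\omega(1)}{\omega(0)}+\mathrm i\pi$, whatever the population. The aggregate is therefore marked by a complex zero of the transformed diagram. Once the mechanism has found it, the mechanism can settle the bets, which in turn justifies the agents' behavior.

### 3.2 Mechanism: FactorPoll

In general, we use bets on polynomials in the state. Let $A_d=\{a\in\mathbb N^m:|a|=d\}$. A *bet* $f$ is a pair $(d,v)$ with $d\ge1$ and $v\in\mathbb Z^{A_d}$. It stands for the polynomial $f(u)=\sum_av_au^a$. Put
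$$R_f=1+\|v\|_1,\qquad p_f=c_dR_f^{-|A_d|-1},$$
where $c_d$ gives the bets of degree $d$ total probability $2^{-d}$.

Let $\mathcal M$ be the compact space of probability measures on $\mathcal P$, with the weak topology. For a distribution $\Pi$ on $\mathcal M$ and a complex vector $Z$ indexed by bets, define
$$\Phi(\Pi)_f=\int e^{\mathrm i\int f\,d\nu}\,\Pi(d\nu),\qquad \|Z\|=\sum_f\frac{p_f^2}{R_f}|Z_f|.$$
The misfit of a candidate state $\omega'\in\mathcal P$ is
$$D(\omega',Z)=\inf_{\Lambda'}\|Z-\Phi(\omega'*\Lambda')\|,$$
where $\Lambda'$ ranges over all populations. This function is 1-Lipschitz in $Z$, and 1-Lipschitz in $\omega'$ for the $\ell_1$ norm. Finally, let $\kappa(\omega')=\min_x\omega'(x)$.

**Algorithm 1: FactorPoll**

1. Independently for each agent $i$, draw $f_i$ from $(p_f)$ and a price $q_i$ uniformly from $[-R_{f_i},R_{f_i}]$. Her offer is $(f_i,q_i)$.
2. Let $S_i=1$ if she reports 1, $S_i=-1$ if she reports 0, and $S_i=0$ otherwise. Put
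$$Z_{i,f}=\cos R_f+\mathbf 1[f_i=f]\,\frac{R_f}{p_f}\,\mathrm ie^{\mathrm iq_i}S_i.$$
3. For each $n$, let $\bar Z_n=\frac1n\sum_{i\le n}Z_i$ and
$$\kappa_n=\tfrac12\max\{\kappa(\omega'):D(\omega',\bar Z_n)\le n^{-1/3}\},$$
with $\kappa_n=0$ if the set is empty. Let $\hat\omega_n$ be the lexicographically first minimizer of $D(\cdot,\bar Z_n)$ on $\{\kappa\ge\kappa_n\}$.
4. Let $\hat\omega=\lim_n\hat\omega_n$, or the uniform distribution if there is no limit. Pay agent $i$
$$S_i\,\frac{f_i(\hat\omega)-q_i}{2R_{f_i}}\in[-1,1].$$

The only input to the mechanism is $m$. An agent with posterior $\nu$ *bets sincerely* if she reports 1 when $\int f_i\,d\nu>q_i$ and reports 0 otherwise. A sincere bet is often a dishonest report.

## 4 Analysis

We first show that reports may reveal nothing beyond posteriors, and that FactorPoll learns the distribution of posteriors. We then study when, and how stably, this distribution determines the state.

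### 4.1 What Reports Can Reveal

The first lemma is the familiar argument behind the stochastic relevance condition. It holds for finitely or infinitely many agents.

**Lemma 1.** *Fix a product model, a mechanism and a strict equilibrium. For each agent there is a measurable function of her posterior and her offer that equals her message almost surely in every world.*

**Definition 1.** A pair $(\omega,\Lambda)$, or a world with that state and population, is *unambiguous* if $\omega*\Lambda=\omega'*\Lambda'$, with $\omega'\in\mathcal P^\circ$ and $\Lambda'$ any population, implies $\omega'=\omega$.

Ambiguity does occur, because updates commute. If $\Lambda=\omega'*\Lambda''$, then $\omega*\Lambda=\omega'*(\omega*\Lambda'')$. Such a population looks as if everyone had already seen one signal drawn from $\omega'$.

### 4.2 Learning the Distribution of Posteriors

Let $M_d(\nu)=(\int u^a\,d\nu)_{a\in A_d}$. A *smooth test* is a function $g(\nu)=\tilde g(M_d(\nu))$ on $\mathcal M$, for some $d$ and some infinitely differentiable $\tilde g:\mathbb R^{A_d}\to\mathbb C$. In a given world, write
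$$\Pi=\omega*\Lambda,\qquad e_n=\|\bar Z_n-\Phi(\Pi)\|,\qquad D(\omega')=D(\omega',\Phi(\Pi)).$$

**Lemma 2.**

*(a) Under sincere betting, $\Pr\big(e_n>(1+t)/\sqrt n\big)\le e^{-t^2/2}$ for all $t>0$.*

*(b) Each smooth test $g$ has a constant $C_g$ such that, for all distributions $\Pi_1,\Pi_2$ on $\mathcal M$,*
$$\Big|\int g\,d\Pi_1-\int g\,d\Pi_2\Big|\le C_g\|\Phi(\Pi_1)-\Phi(\Pi_2)\|.$$
*The map $\Phi$ is injective and weakly continuous.*

**Lemma 3.** *If $(\omega,\Lambda)$ is unambiguous and $e_n=o(n^{-1/3})$, then $\hat\omega_n\to\omega$, and $D(\hat\omega_n)\le2e_n$ for all large $n$.*

### 4.3 Factoring Out the State

We now extend the factorization of Section 3.1 to general priors. Let $\bar\nu(x)=\int u(x)\,d\nu$ be the probability that belief $\nu$ gives to a peer's signal being $x$.

A population is *responsive* if, for some $k\ge2$ and $c\in(0,1/m)$, it is carried by a compact set of priors $\mu$ with
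$$\overline{T^a\mu}(x)<c\qquad\text{whenever }|a|\ge k\text{ and }a_x\le1.$$
In words, a signal that occurs at most once in a long sample comes to be considered unlikely. The mechanism does not know $k$ or $c$.

Call a smooth test $\varphi$ *central* if it vanishes unless $\bar\nu(x)>c$ for all $x$. For $z$ with nonzero coordinates, put
$$H_\varphi(z)=\sum_{|a|=k}z^{-a}\int\varphi(T^a\mu)\,\Lambda(d\mu).$$
Then
$$\sum_{|s|=k-1}z^{-s}\int\varphi(T^s\nu)\,\Pi(d\nu)=\langle\omega,z\rangle H_\varphi(z).\tag{1}$$
To see this, expand $\Pi$ on the left. The integral $\int\varphi(T^a\mu)\,d\Lambda$ receives the coefficient $z^{-a}\sum_{x:a_x\ge1}\omega(x)z_x$, and the integral vanishes if some $a_x=0$.

The left side of (1) depends only on $\Pi$. So the state is a common linear factor of a family of observable Laurent polynomials. Regularity excludes any other factor of this form.

**Definition 2.** A responsive population is *regular* if, for some valid $k$ and $c$, the following holds. For every $\omega'\in\mathcal P^\circ$ there are a central test $\varphi$ and a real vector $z$ with nonzero coordinates such that $\langle\omega',z\rangle=0$ and $H_\varphi(z)\ne0$.

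**Proposition 1.** *Let $\Lambda$ be regular and $\omega\in\mathcal P^\circ$. Then $(\omega,\Lambda)$ is unambiguous. Moreover, there is a constant $C$ such that $\|\omega'-\omega\|_1\le C\,D(\omega')$ for all $\omega'$ near $\omega$.*

**Proposition 2.**

*(a) A common prior $\mu$ whose posteriors $T_x\mu$ are distinct is unambiguous in every state.*

*(b) Suppose the priors are $\operatorname{Dir}(\alpha)$, where $\alpha_0,\dots,\alpha_{m-1}$ are independent and have arbitrary distributions with compact support in $(0,\infty)$. Then the population is regular.*

*(c) Regular populations are dense, in total variation, among responsive populations.*

Part (a) covers the belief models of Radanovic and Faltings (2018).

### 4.4 Finitely Many Agents

Return to the two states of Section 3.1. Fix $p$ with $0<L<\pi$, which covers signal accuracies up to $95\%$. A population is now a law of $U$ on $\mathbb R$. Let
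$$\mathcal G_\sigma=\{N(a,s^2):|a|\le1,\ 0<s\le\sigma\}.$$
Consider the product model that contains both states and all populations, with $\xi$ any distribution on $\mathcal G_\sigma$.

**Definition 3.** A mechanism *certifies the state at spread $\sigma$* if it either names a state or abstains, and it has a strict equilibrium in which:

- in every world, it names the wrong state with probability at most $1/10$;
- in every world with population in $\mathcal G_\sigma$, it names the right state with probability at least $9/10$.

The first requirement prevents the validity of an answer from resting on the Gaussian shape of the population. The constants in the next two statements depend only on $p$.

**Proposition 3.** *For all large $\sigma$ and all $n\ge C\sigma^4e^{(L^2+\pi^2)\sigma^2}$, there is a minimal mechanism for $n$ agents that certifies the state at spread $\sigma$. It depends on $p$ and $\sigma$ but not on $\xi$.*

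We write $\mathrm{Hel}^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for the squared Hellinger distance.

**Proposition 4.** *For all large $\sigma$ there is a population $\Lambda'$ with*
$$\mathrm{Hel}^2\big(\mathrm{low}*N(0,\sigma^2),\ \mathrm{high}*\Lambda'\big)\le C\sigma e^{-(L^2+\pi^2)\sigma^2}.$$

### 4.5 Main Results

**Theorem 1.**

*(i) Consider an infinite sequence of agents and any belief model in which every type gives probability one to a set of unambiguous worlds. Sincere betting is a strict equilibrium of FactorPoll. In this equilibrium, $\hat\omega_n\to\omega_w$ almost surely in every unambiguous world $w$.*

*(ii) Suppose $\omega*\Lambda=\omega'*\Lambda'$. In any product model containing both worlds, every strict equilibrium of every mechanism gives the seed and messages the same joint law in the two worlds. Some such model satisfies the hypothesis of (i).*

*Proof.* (i) Fix an unambiguous world and an agent $i$, and let the others bet sincerely. Changing her offer and report moves $\bar Z_n$ by at most $2/n$. By Lemma 2(a) and the Borel–Cantelli lemma, $e_n=o(n^{-1/3})$ almost surely, whatever she does. Lemma 3 then gives $\hat\omega=\omega_w$ almost surely.

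After seeing her signal, she is still sure that the world is unambiguous. With posterior $\nu$, her expected payment is therefore
$$S_i\,\frac{\int f_i\,d\nu-q_i}{2R_{f_i}}.$$
The sincere bet is its unique maximizer for all but one value of $q_i$.

(ii) In both worlds, the posteriors are independent draws from the same distribution and are independent of the seed. Apply Lemma 1. For the last claim, let $\xi$ be concentrated on the population in which everyone has the uniform prior, and use Proposition 2(a). ∎

**Theorem 2.** *In the equilibrium of Theorem 1(i), $\sqrt n\,\|\hat\omega_n-\omega_w\|_1$ is bounded in probability in every world $w$ with a regular population.*

*Proof.* By Lemma 3 and Proposition 1, almost surely $\|\hat\omega_n-\omega_w\|_1\le2Ce_n$ for all large $n$. Apply Lemma 2(a). ∎

**Theorem 3.** *Let $b\ge1$. Consider the product model whose only population has priors $\operatorname{Dir}(\alpha)$, with $\alpha$ uniform on $[1,1+b]^m$. Let the state be $\omega$.*

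*(i) In every strict equilibrium of every mechanism, any guess of $X_i$ made from the seed and all messages is correct with probability at most $\max_x\omega(x)+1/b$. In particular, a minimal mechanism receives at least $(1-\max_x\omega(x)-1/b)\,n$ dishonest reports in expectation from $n$ agents.*

*(ii) With an infinite sequence of agents, FactorPoll has a strict equilibrium in which its error after $n$ reports is $O(n^{-1/2})$ in probability.*

*Proof.* By Lemma 1, the guess is a function of the seed and the posteriors. In a fixed world, only agent $i$'s posterior depends on $X_i$. Given $X_i=x$, its Dirichlet parameter is $\alpha$ with coordinate $x$ increased by one. The law of that parameter is within total variation $1/b$ of the law of $\alpha$.

Let $Q$ be the law of the guess when her posterior is replaced by $\operatorname{Dir}(\alpha)$. The guess is correct with probability at most
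$$\sum_x\omega(x)\big(Q(x)+1/b\big)\le\max_x\omega(x)+1/b.$$
Taking $Y_i$ as the guess gives the count of dishonest reports. Part (ii) follows from Propositions 1 and 2(b) and Theorems 1 and 2. ∎

**Theorem 4.** *In the model of Section 4.4, with $L<\pi$, let $n^*(\sigma)$ be the least number of agents with which some mechanism certifies the state at spread $\sigma$. For all large $\sigma$,*
$$c\,\sigma^{-1}e^{(L^2+\pi^2)\sigma^2}\le n^*(\sigma)\le C\sigma^4e^{(L^2+\pi^2)\sigma^2},$$
*where $c,C>0$ depend only on $p$. The upper bound is attained by a minimal mechanism.*

*Proof.* The upper bound is Proposition 3. For the lower bound, consider the two worlds of Proposition 4. A certifying mechanism answers "low" with probability at least $0.9$ in the first and at most $0.1$ in the second. By Lemma 1, the joint laws of the $n$ posteriors must then differ by at least $0.8$ in total variation. That distance is at most $(n\,\mathrm{Hel}^2)^{1/2}$. ∎

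**Importance of the results.** Bounding the number of lies is one way to obtain an accurate aggregate, but Theorem 3 shows that it is not necessary. For large $b$, no mechanism identifies an individual's signal much better than by guessing the most frequent one, yet the aggregate converges at the rate of an honest poll.

Disagreement does affect the constant in that rate. Theorem 4 measures its cost in the two-state model: $n$ agents can overcome a spread of about $\sqrt{\ln n/(L^2+\pi^2)}$, and no more. Prediction reports, or any other richer messages, do not improve this threshold to first order.

## 5 Additional Considerations

**Allowing Noisy Reports.** Suppose, as Radanovic and Faltings do, that each agent independently reports a uniformly random value with an unknown probability $\epsilon<1$. This multiplies the mean of $S_i$, given the offer, by $1-\epsilon$.

Let $f_0$ be the zero bet of degree one. The variable $-\mathbf 1[f_i=f_0]\operatorname{sgn}(q_i)S_i/p_{f_0}$ is bounded and has mean $1-\epsilon$. Divide the random part of $\bar Z_n$ by the sample mean of this variable whenever that mean is positive. By Hoeffding's inequality and the proof of Lemma 2(a), the new error is $O(n^{-1/2})$ in probability and $o(n^{-1/3})$ almost surely, regardless of one agent's report. Theorems 1(i) and 2 therefore continue to hold for the rational agents.

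**Allowing the World to Be Ambiguous.** The designer need not know whether the actual world is unambiguous. Under sincere betting, $D(\omega,\bar Z_n)\le e_n$ in every world. Hence
$$\{\omega':D(\omega',\bar Z_n)\le(1+t)/\sqrt n\}$$
is a confidence set of level $1-e^{-t^2/2}$ for every population and every $n$.

**Stopping the Poll.** Suppose FactorPoll stops after $n$ agents and settles at $\hat\omega_n$. Assume the hypothesis of Theorem 1(i), and let the other agents bet sincerely. By bounded convergence, an agent's expected payments tend to those computed in its proof. For each type, each signal and almost every offer, the sincere bet is thus the unique best response once $n$ is large enough. This is weaker than an exact equilibrium for fixed $n$, which we prove only in the model of Section 4.4.

## 6 Conclusion

Private priors can hide individual signals while leaving their distribution visible. Every Bayesian multiplies her prior by the same likelihood, so the aggregate appears as a factor of the distribution of posteriors. When that factor is unique and agents are sure of this, a minimal mechanism with an infinite sequence of agents can find it and use it to pay them.

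Our results rely on exact Bayesian updating, and they do not exclude uninformative equilibria. We also make no claim that the general estimator can be computed efficiently. The main open problem is to obtain an exact equilibrium for finitely many agents when the possible states are unknown.

## Appendix

### Proof of Lemma 1

An agent with prior $\mu$ and signal $x$ holds the belief $T_x\mu\otimes\xi$ about the world. Given the world, the seed and the other agents' types and signals are independent of $(\mu,x)$. Her expected payment for any message thus depends only on $T_x\mu$ and her offer. By strictness, two pairs $(\mu,x)$ with the same posterior send the same message for almost every offer.

Each $T_x$ is injective and Borel, so it has a Borel range and a Borel inverse. Given $\nu$, take the least $x$ whose range contains $\nu$, and use the message of $(T_x^{-1}\nu,x)$. If there is no such $x$, use a fixed message. Fubini's theorem completes the proof. ∎

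### Proof of Lemma 2

(a) For $|y|\le R$, direct integration gives
$$e^{\mathrm iy}=\cos R+\frac12\int_{-R}^R\mathrm ie^{\mathrm iq}\operatorname{sgn}(y-q)\,dq.$$
Taking $y=\int f\,d\nu$ shows that $\mathbb EZ_{i,f}=\Phi(\Pi)_f$. The standard deviation of $Z_{i,f}$ is at most $R_f/p_f$, so $\mathbb Ee_n\le\sum_fp_f/\sqrt n=1/\sqrt n$.

The random part of $Z_i$ has norm at most one. Changing one agent's offer and report therefore changes $e_n$ by at most $2/n$. McDiarmid's inequality gives the claim.

(b) The vector $M_d(\nu)$ lies in $[0,1]^{A_d}$, so we may take $\tilde g$ to be $2\pi$-periodic in every coordinate. Its Fourier series reads
$$g(\nu)=\sum_f\hat g_f\,e^{\mathrm i\int f\,d\nu},$$
summed over the bets of degree $d$. The coefficients decay faster than every power of $R_f$. Hence $|\hat g_f|\le C_gp_f^2/R_f$, which proves the inequality.

Since $\sum_xu(x)=1$, moments of degree $d$ are sums of moments of degree $d+1$. The smooth tests therefore form an algebra. It contains the constants, is closed under conjugation and separates the points of $\mathcal M$. By the Stone–Weierstrass theorem, $\Phi$ is injective. Continuity follows from dominated convergence. ∎

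### Proof of Lemma 3

We first show that $D(\omega')=0$ and $\omega'\in\mathcal P^\circ$ imply $\omega'=\omega$. Let $\mathcal T$ be the set of tuples $(\mu,\nu_0,\dots,\nu_{m-1})\in\mathcal M^{m+1}$ such that
$$u(x)\,\mu(du)=\bar\mu(x)\,\nu_x(du)\quad\text{for all }x.$$
This set is closed, hence compact.

Each population induces a law on $\mathcal T$. Take populations that approach the infimum defining $D(\omega')$, and let $\Gamma$ be a limit point of their induced laws. By Lemma 2(b), the $\omega'$-mixture of the $\nu_x$-marginals of $\Gamma$ equals $\Pi$.

Since $\omega'$ is fully mixed, $\Gamma$-almost surely every $\nu_x$ is carried by $\mathcal P^\circ$. So is $\mu=\sum_x\bar\mu(x)\nu_x$, and then $\nu_x=T_x\mu$. The first marginal of $\Gamma$ is thus a population $\Lambda'$ with $\omega'*\Lambda'=\Pi$. Unambiguity gives $\omega'=\omega$.

By continuity and compactness, any sequence on which $D\to0$ and $\kappa$ stays bounded away from zero must converge to $\omega$.

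Now $|D(\cdot,\bar Z_n)-D|\le e_n$ and $D(\omega)=0$. For large $n$, the set defining $\kappa_n$ contains $\omega$. Its maximizers have $\kappa\ge\kappa(\omega)$ and $D\le n^{-1/3}+e_n$, so they converge to $\omega$. Hence $\kappa_n\to\kappa(\omega)/2$, and $\omega$ is eventually feasible in the definition of $\hat\omega_n$. It follows that
$$D(\hat\omega_n)\le D(\omega,\bar Z_n)+e_n\le2e_n,$$
and so $\hat\omega_n\to\omega$. ∎

### Proof of Proposition 1

A competing population need not be responsive, so we first localize (1). Let $\mathcal K$ be the compact set of priors that carries $\Lambda$. The set $\mathcal K'=\bigcup_xT_x\mathcal K$ is compact and carries $\Pi$. Choose $\eta>0$ smaller than every moment of degree $k-1$ of every member of $\mathcal K'$. Let $\mathcal N$ consist of those $\nu\in\mathcal M$ such that, for all $|s|=k-1$,
$$\int u^s\,d\nu>\eta,\qquad\text{and}\qquad\overline{T^s\nu}(y)<c\ \text{ whenever }s_y=0.$$

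Responsiveness gives $\mathcal K'\subset\mathcal N$. The conditions are open conditions on $M_k(\nu)$. Hence there is a smooth test $\chi$ with values in $[0,1]$ that equals one on $\mathcal K'$ and zero outside $\mathcal N$.

For a central test $\varphi$, the function $\nu\mapsto\varphi(T^s\nu)$ is a smooth function of ratios of moments, with denominator $\int u^s\,d\nu$. Cutting it off where this denominator is below $\eta$ gives a smooth test $g_s$ that agrees with it on $\mathcal N$.

Take any $\omega'\in\mathcal P^\circ$ and any population $\Lambda'$. Put $\Pi'=\omega'*\Lambda'$ and $\delta=\|\Phi(\Pi)-\Phi(\Pi')\|$. By Lemma 2(b),
$$\Pi'(\mathcal N^c)\le\int(1-\chi)\,d\Pi'\le C\delta.$$
Call $\mu'$ *good* if $T_x\mu'\in\mathcal N$ for all $x$. The priors that are not good have $\Lambda'$-mass at most $C\delta/\kappa(\omega')$.

Let $\mu'$ be good, and let $|a|=k$ with $a_y=0$. Write $T^a\mu'=T^s(T_x\mu')$ with $s_y=0$. Then $\varphi(T^a\mu')=0$, so the derivation of (1) applies to the good part of $\Lambda'$.

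Now compare $\sum_sz^{-s}\int g_s$ under $\Pi$ and $\Pi'$. If $\langle\omega',z\rangle=0$, the good part contributes zero. We obtain
$$|\langle\omega-\omega',z\rangle|\,|H_\varphi(z)|\le C\delta/\kappa(\omega').\tag{2}$$
For fixed $\varphi$, the constant is independent of $\omega'$ and $\Lambda'$, and is locally uniform in $z$.

Fix any $\omega^0\in\mathcal P^\circ$. By regularity, some $H_\varphi$ is nonzero on a nonempty relatively open subset of the hyperplane $(\omega^0)^\perp$. Choose a basis $z^1,\dots,z^{m-1}$ of the hyperplane inside that subset. For $\omega'$ near $\omega^0$, apply (2) to
$$z=z^j-\langle\omega',z^j\rangle\mathbf 1.$$
This vector is orthogonal to $\omega'$ and close to $z^j$. Since $\langle\omega-\omega',\mathbf 1\rangle=0$, we get $|\langle\omega-\omega',z^j\rangle|\le C\delta$ for every $j$.

The vectors $z^j$ and $\mathbf 1$ form a basis of $\mathbb R^m$. Taking the infimum over $\Lambda'$ therefore gives
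$$\|\omega-\omega'\|_1\le C\,D(\omega')\quad\text{for all }\omega'\text{ near }\omega^0.$$
The case $\omega'=\omega^0$ proves unambiguity, and the case $\omega^0=\omega$ proves the second claim. ∎

### Proof of Proposition 2

(a) Suppose $\omega*\delta_\mu=\omega'*\Lambda'$ with $\omega'$ fully mixed. For $\Lambda'$-almost every $\mu'$, there is a map $y$ with $T_x\mu'=T_{y(x)}\mu$ for all $x$. Then $\mu'$ has a positive density $h$ with respect to $\mu$, and $\mu$-almost surely
$$u(x)h(u)=c_x\,u(y(x))$$
for some constants $c_x>0$.

If $y(x)=y(x')$, then $u(x)/u(x')$ is almost surely constant. This gives $T_x\mu=T_{x'}\mu$, so $x=x'$. Thus $y$ is a permutation. Multiplying the $m$ equations shows that $h$ is constant, so $\mu'=\mu$. Comparing the weights of the $m$ atoms gives $\omega'=\omega$.

(b) We have $T^a\operatorname{Dir}(\alpha)=\operatorname{Dir}(\alpha+a)$, whose mean is $(\alpha+a)/(|\alpha|+|a|)$. The population is therefore responsive with $c=1/(2m)$ and every large $k$.

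The parameter of a Dirichlet distribution $\nu$ is a smooth function of its moments of degree two. Indeed, it equals $\bar\nu$ multiplied by
$$\frac{\bar\nu(0)-\int u(0)^2\,d\nu}{\int u(0)^2\,d\nu-\bar\nu(0)^2}.$$
So every smooth function of the parameter $\alpha'$ with compact support in the open cone $\{\alpha'>0:\min_x\alpha'_x>c|\alpha'|\}$ extends, by a cutoff, to a central test.

Let $\mathbb L$ be the lattice of integer vectors whose coordinates sum to zero. Choose a smooth, compactly supported $h$ with $\sum_{l\in\mathbb L}h(\alpha+l)=1$ on the support of $\alpha$. To construct it, take a nonnegative bump $h_0$ that equals one on that support. Multiply it by $\psi\big(\sum_lh_0(\cdot+l)\big)$, where $\psi$ is smooth and $\psi(s)=1/s$ for $s\ge1$.

Take $k=mN$ with $N$ large. For $t\in\mathbb C^m$, choose a central test with
$$\varphi(\operatorname{Dir}(\alpha'))=h(\alpha'-N\mathbf 1)\,e^{\langle t,\alpha'\rangle}.$$
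For large $N$, every $l$ that contributes to the partition of unity has $l+N\mathbf 1\in A_k$. With $z_x=e^{t_x}$, independence gives
$$H_\varphi(z)=\mathbb Ee^{\langle t,\alpha\rangle}=\prod_x\mathbb Ee^{t_x\alpha_x}.$$

Given $\omega'$, choose a real $z\perp\omega'$ with nonzero coordinates, and let $t_x$ be complex logarithms of these coordinates. Replacing $t$ by $t+\tau\mathbf 1$, with $\tau$ real, only rescales $z$. Each factor above is an entire function of $\tau$ that is not identically zero. So the product is nonzero for some real $\tau$.

(c) Let $\Lambda$ be responsive. It has countably many atoms. We can therefore choose $\alpha$ so that no $\operatorname{Dir}(\alpha+a)$ equals $T^{a'}\mu$ for an atom $\mu$ and any $a,a'\in\mathbb N^m$. For $0<\tau\le1$, put
$$\Lambda_\tau=(1-\tau)\Lambda+\tau\delta_{\operatorname{Dir}(\alpha)}.$$
After increasing $k$, this population is responsive with the same $c$, and some $a^0\in A_k$ makes every coordinate of the mean of $\nu_0=\operatorname{Dir}(\alpha+a^0)$ exceed $c$.

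Choose central tests $0\le\varphi_j\le1$ that converge pointwise to the indicator of $\nu_0$. Products of shrinking bumps in $M_1,\dots,M_j$ will do. Each $T^a$ is injective, so dominated convergence gives $H_{\varphi_j}(z)\to\tau z^{-a^0}\ne0$ for every $z$ with nonzero coordinates. Hence $\Lambda_\tau$ is regular. ∎

### Proof of Proposition 3

All constants depend only on $p$. Put $t=L+\mathrm i\pi$, and for a large constant $A$ let
$$K=(L+\pi)\sigma^2+A,\qquad K'=A\sigma^2,\qquad\ell=2K'+1.$$
For large $A$ and $\sigma$ we have $K'\ge K$. Each agent receives an independent offer $q_i$, uniform on $[-K',K'+1]$.

**Step 1: an inequality for every population in the high state.** Let $V=U+X$ have distribution function $F$, and define
$$I=\int_{-K}^{K'}e^{-tq}F\,dq,\qquad J=\int_{-K}^{-K+1}e^{-Lq}F\,dq,\qquad Q=\ell\int_{-K}^{K'}e^{-2Lq}F\,dq.$$
In the high state, $F(q)=(1-p)G(q)+pG(q-1)$. Since $pe^{-t}=-(1-p)$,
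$$I=(1-p)\Big(\int_{K'-1}^{K'}-\int_{-K-1}^{-K}\Big)e^{-tq}G(q)\,dq.$$
The second term has modulus at most $p\int_{-K}^{-K+1}e^{-Lq}G(q-1)\,dq\le J$. Thus $|I|-J\le e^{-L(K'-1)}$.

**Step 2: its violation in the low state.** In the low state with population $N(a,s^2)\in\mathcal G_\sigma$,
$$\int_{\mathbb R}e^{-tq}F\,dq=\frac{\mathbb Ee^{-tV}}t=\frac{2p-1}{pt}\,e^{-ta+t^2s^2/2}.$$
Its modulus is at least $8\Delta$, where
$$\Delta=\frac{(2p-1)e^{-L}}{8p|t|}\,e^{(L^2-\pi^2)\sigma^2/2}.$$
Chernoff's bound gives $F(q)\le\exp\big((L+\pi)(q+1)+(L+\pi)^2\sigma^2/2\big)$. Consequently,
$$\int_{-\infty}^{-K+1}e^{-Lq}F\,dq\le Ce^{-\pi A}e^{(L^2-\pi^2)\sigma^2/2},$$
with $C$ independent of $A$. Fix $A$ so large that this bound, $e^{-LK'}/L$ and $e^{-L(K'-1)}$ are all at most $\Delta$. Also,
$$Q\le\frac\ell{2L}\,\mathbb Ee^{-2LV}\le Q_0:=\frac\ell{2L}\,e^{2L+2L^2\sigma^2}.$$
We have shown:

- in every high world, $|I|-J\le\Delta$;
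- in every low world with population in $\mathcal G_\sigma$, $|I|-J\ge6\Delta$ and $Q\le Q_0$.

**Step 3: nearly sincere reports.** For $(\eta_0,\eta_1)\in[0,\eta]^2$, consider the strategy that reports 1 exactly when
$$(1-\eta_1)\,r(V)+\eta_0\,(1-r(V))>r(q_i).\tag{3}$$
Put
$$\zeta_i=\ell e^{-Lq_i}\,\mathbf 1[Y_i=0,\ -K\le q_i\le K'],$$
so that $0\le\zeta_i\le B:=\ell e^{LK}$. Let $\tilde I,\tilde J,\tilde Q$ be the expectations of
$$\zeta_ie^{-\mathrm i\pi q_i},\qquad\zeta_i\mathbf 1[q_i\le-K+1],\qquad\zeta_i^2,$$
and let $\hat I,\hat J,\hat Q$ be the sample means. When $\eta_0=\eta_1=0$, the expectations equal $I,J,Q$.

On the range of the offers, $r'\ge e^{-C\sigma^2}$. The left side of (3) is within $\eta$ of $r(V)$. Whatever $V$ is, the report thus differs from the one at $\eta_0=\eta_1=0$ with probability at most $2\eta e^{C\sigma^2}$. Both $B$ and $1/\Delta$ are $e^{O(\sigma^2)}$. So for $\eta=e^{-C_1\sigma^2}$ with $C_1$ large, in every world,
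$$|\tilde I-I|+|\tilde J-J|\le\Delta,\qquad|\tilde Q-Q|\le Q_0.$$

**Step 4: the verdict.** Reject the high state if $\hat Q\le4Q_0$ and $|\hat I|-\hat J\ge4\Delta$.

Let $N=\ell e^{(L^2+\pi^2)\sigma^2}$. Up to constants, the ratios $Q_0/\Delta^2$, $B/\Delta$ and $B^2/Q_0$ are
$$\ell e^{(L^2+\pi^2)\sigma^2},\qquad\ell e^{(L+\pi)^2\sigma^2/2},\qquad\ell e^{2\pi L\sigma^2},$$
so all three are $O(N)$. Each of the following statements therefore fails with probability at most $Ce^{-cn/N}$.

- If $\tilde Q>8Q_0$, then $\hat Q>4Q_0$. This is Chernoff's bound for variables in $[0,B^2]$.
- If $\tilde Q\le2Q_0$, then $\hat Q\le4Q_0$, by the same bound.
- If $\tilde Q\le8Q_0$, then $|\hat I-\tilde I|+|\hat J-\tilde J|\le\Delta$, by Bernstein's inequality.

Suppose all three hold. In a high world, either $\hat Q>4Q_0$ or $|\hat I|-\hat J\le3\Delta$, so the high state is not rejected. In a low world with population in $\mathcal G_\sigma$, it is rejected.

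Test the low state in the same way, using $(1-q_i,1-Y_i)$ in place of $(q_i,Y_i)$. This corresponds to replacing $(U,X)$ by $(-U,1-X)$, which exchanges the states and preserves $\mathcal G_\sigma$. If exactly one state is rejected, name the other. Otherwise, abstain.

For $n\ge C\sigma^2N$, the verdict is wrong with probability at most $\eta\le1/10$ in every world. It is right with probability at least $1-\eta$ whenever the population is in $\mathcal G_\sigma$. The same holds for the verdict computed from $n-1$ reports.

**Step 5: the equilibrium.** Pay agent $i$
$$(2Y_i-1)\big(\mathbf 1[\text{the verdict from the other reports is high}]-r(q_i)\big).$$
Let the others use (3). Averaging over $\xi$, let $\eta_0'$ be the probability that their verdict is high in the low state. Let $\eta_1'$ be the probability that it is not high in the high state.

By Step 4, $(\eta_0,\eta_1)\mapsto(\eta_0',\eta_1')$ maps $[0,\eta]^2$ into itself. The map is continuous, because the bound on $r'$ shows that a small change of parameters alters each report with uniformly small probability. Brouwer's theorem gives a fixed point.

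At the fixed point, the left side of (3) is exactly the probability that agent $i$ assigns to the others' verdict being high. Strategy (3) is therefore her unique best response for all but at most one offer. Finally, $\sigma^2N=O\big(\sigma^4e^{(L^2+\pi^2)\sigma^2}\big)$. ∎

### Proof of Proposition 4

Let $\gamma$ be the density of $N(0,\sigma^2)$. If $U$ has density $h$, then the density of $V=U+X$ in the two states is
$$P_{\rm hi}h(q)=(1-p)h(q)+ph(q-1),\qquad P_{\rm lo}h(q)=ph(q)+(1-p)h(q-1).$$
These operators commute and do not increase Hellinger distance. It suffices to find a density $h$ with
$$\mathrm{Hel}^2(\gamma,P_{\rm hi}h)\le C\sigma e^{-(L^2+\pi^2)\sigma^2}.$$
We can then take $\Lambda'$ to have density $P_{\rm lo}h$.

Write $y=q+L\sigma^2$ and
$$\rho(q)=\frac{\gamma(q)}{(1-p)\gamma(y)}=\frac{e^{Lq+L^2\sigma^2/2}}{1-p}.$$
Define
$$h_-(q)=\rho(q)\sum_{j\le0}(-1)^j\gamma(y+j),\qquad h_+(q)=-\rho(q)\sum_{j\ge1}(-1)^j\gamma(y+j).$$
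Since $p\rho(q-1)=(1-p)\rho(q)$, the series telescope and give $P_{\rm hi}h_-=P_{\rm hi}h_+=\gamma$. We will join these two exact solutions into a nonnegative approximate one.

Their difference is $h_-(q)-h_+(q)=\rho(q)E(y)$, where $E(y)=\sum_{j\in\mathbb Z}(-1)^j\gamma(y+j)$. By Poisson summation, for $\sigma\ge1$,
$$|E(y)|\le\sum_{j\text{ odd}}e^{-\pi^2j^2\sigma^2/2}\le3e^{-\pi^2\sigma^2/2}.$$
Let $y_0=-L\sigma^2$. For $y\in[y_0,0]$, this gives
$$|E(y)|/\gamma(y)\le C\sigma e^{(L^2-\pi^2)\sigma^2/2}.\tag{4}$$

We check signs in three ranges.

- For $y\le0$, the series for $h_-$ alternates with decreasing terms. Its sum is at least $\gamma(y)-\gamma(y-1)\ge\gamma(y)/(4\sigma^2)$, so $h_->0$.
- For $y\in[y_0,0]$ and large $\sigma$, the right side of (4) is below $1/(4\sigma^2)$, because $L<\pi$. Hence $h_+=h_--\rho E\ge0$.
- For $y\ge0$, the series for $h_+$ alternates with decreasing terms and starts with a positive one, so $h_+\ge0$.

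Let $h=h_-$ where $y\le y_0$, and $h=h_+$ where $y>y_0$. Then $h\ge0$. Moreover, $P_{\rm hi}h=\gamma$ except where $y\in(y_0,y_0+1]$, and there
$$P_{\rm hi}h(q)=\gamma(q)\big(1-E(y)/\gamma(y)\big).$$
On that interval $q\in(-2L\sigma^2,-2L\sigma^2+1]$, so $\gamma(q)\le C\sigma^{-1}e^{-2L^2\sigma^2}$. By (4),
$$\int\big(\sqrt\gamma-\sqrt{P_{\rm hi}h}\big)^2\le C\sigma^2e^{(L^2-\pi^2)\sigma^2}\cdot\sigma^{-1}e^{-2L^2\sigma^2}=C\sigma e^{-(L^2+\pi^2)\sigma^2}.$$

By Tonelli's theorem, $\int h=\int P_{\rm hi}h$, which is finite and positive. Normalizing $h$ rescales $\sqrt{P_{\rm hi}h}$ to a unit vector of $L^2(\mathbb R)$. This at most doubles its distance from the unit vector $\sqrt\gamma$, which completes the proof. ∎
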